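# The Price of Client Heterogeneity for Benign Overfitting in Personalized Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—A base model for personalized federated learning is trained on finitely many clients and then adapted to new ones. Chen and Chen bounded the variance of the minimum norm base model by the single-client rate, multiplied by one plus a measure of heterogeneity. We determine the correct worst-case dependence on heterogeneity. It is an additive term, and our upper and lower bounds for it match up to constants. The clients' covariance matrices may be singular, non-commuting and mutually incomparable, and the number of samples per client is arbitrary. We also identify how overparameterized each client must be on its own. Up to a polylogarithmic term, a local effective rank of order $N\log M$ suffices for $M$ clients with $2N$ samples each, and this order is necessary in general. Below an explicit level of heterogeneity, the classical effective rank condition is necessary and sufficient for benign overfitting.**

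***Index Terms*—federated learning, personalization, meta learning, benign overfitting, data heterogeneity**

## I. Introduction

In personalized federated learning (FL), clients jointly train a base model that each of them then fine-tunes. With model agnostic meta learning (MAML), fine-tuning is a gradient step, and the base model is optimized for its loss after that step [3]. A large base model can fit the data of all participating clients exactly. Its value depends on its error on a new client, whose distribution may resemble none of theirs.

Chen and Chen [1] studied this problem for linear regression with $M$ clients, each holding $N$ training and $N$ validation samples. Writing $n=MN$, their main theorem bounds the variance part of the excess risk by a multiple of
$$\sigma^2\Big(\frac{k^*}{n}+\frac{n}{R_{k^*}}\Big)(1+\mathbb V).\tag{1}$$
Here $k^*$ counts the leading eigenvalues, $R_{k^*}$ is the effective rank of the remaining ones, and $\mathbb V$ measures how much the eigenvalues vary between clients. No lower bound is given. This leaves a question:

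*How much does heterogeneity really cost on a new client?*

Let $\tau$ be the energy of a client's features outside the leading directions. We show that the worst-case variance has order
$$\sigma^2\Big(\frac{k^*}{n}+\frac{n}{R_{k^*}}+\frac{\mathbb V}{\tau}\Big(\frac{k^*}{M}+\frac{k^{*2}}{n}\Big)\Big),\tag{2}$$
provided that this energy is of the same order on all clients and is spread over enough directions.

### A. Related works

a) **Overparameterized meta learning:** Chen, Lu and Chen [2] give a version of (1) for MAML and implicit MAML. They assume that the relative deviations of the eigenvalues are bounded. Ju et al. [4] treat isotropic Gaussian features, and Huang et al. [5] analyze stochastic gradient descent.

b) **Benign overfitting:** Effective ranks and the division of the spectrum into a head and a tail come from Bartlett et al. [6]. Tsigler and Bartlett [7] isolated the role of the tail Gram matrix, and we follow that idea. Both papers assume i.i.d. subgaussian rows. Our rows are dependent within a client, and their mixture over clients has no uniform subgaussian constant.

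c) **Regression on several sources:** Risk formulas are known for well-conditioned sources in the proportional regime [8], for Gaussian rows with commuting covariances [9], and for ridge regression on a fixed number of commuting domains [10]. These works test on the training sources or a mixture of them. Mallinar et al. [11] allow a different test covariance but have a single source. The last term of (2) comes from sampling the sources themselves: a few directions that matter to the population may be poorly observed in the sample.

### B. Contributions

- **C1)** We prove the upper bound (2) for the risk on a new client, and we construct populations that attain it. Thus (1) can be too large, and it can also fail.
- **C2)** We find the local effective rank needed for (2). The threshold is sharp up to constants when $N\ge\log^3M$. Below it, the variance can diverge while (2) tends to zero.
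- **C3)** We prove a lower bound for every population. It gives a necessary and sufficient condition for benign overfitting when $\mathbb V\lesssim\tau/(N+k^*)$.

## II. Preliminaries: MAML based personalized FL

The clients are drawn independently from a population. Client $m$ has training data $(X_m^t,y_m^t)$ and validation data $(X_m^v,y_m^v)$, with $X_m^t,X_m^v\in\mathbb R^{N\times d}$. Let $(X_m,y_m)$ stack the two halves, and let $(X,y)$ stack all $2n$ samples. The personalized model is
$$\theta_m(\theta)=\theta+\tfrac{\alpha}{N}X_m^{t\top}(y_m^t-X_m^t\theta).$$
Its validation residual is $T_m(y_m-X_m\theta)$, where
$$T_m=[-E_m,\ I_N],\qquad E_m=\tfrac{\alpha}{N}X_m^vX_m^{t\top}.$$
With $T=\mathrm{diag}(T_1,\dots,T_M)$, the minimum norm minimizer of the total validation loss is $\hat\theta_0=(TX)^\dagger Ty$.

The test error is the expected mean squared validation residual of a new client. If $\theta_0^*$ minimizes it, the excess risk is
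$$\mathcal E(\theta)=\|\theta-\theta_0^*\|_W^2,\qquad W=\tfrac1N\,\mathbb E\big[X_m^\top T_m^\top T_mX_m\big].$$

## III. Main Results: The price of heterogeneity

### A. Model and assumptions

Fix $\Gamma\ge1$. All constants $c,C,c_0,C_0,\dots$ are positive and depend only on $\Gamma$ and on $\sigma_x$ below. Suprema over $m$, and conditions on "every client", refer to the whole population.

**Assumption 1 (Data).** *On client $m$, the samples are i.i.d. with $y=x^\top\theta_m^{\rm gt}+\epsilon$ and $x=V_m\Lambda_m^{1/2}z$. The entries of $z$ are independent, centered and $\sigma_x$-subgaussian, with unit variance. The noise is independent of everything else, with mean zero and variance $\sigma^2$. We write $Q_m=V_m\Lambda_mV_m^\top$ for the covariance.*

**Assumption 2 (Step size).** *Every client satisfies $|\alpha|\big(\|Q_m\|+\sqrt{\operatorname{tr}(Q_m^2)/N}\big)\le c_0$, for a small constant $c_0$.*

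Let $Q=\mathbb EQ_m$ have eigenvalues $\mu_1\ge\mu_2\ge\cdots$ and eigenvectors $e_i$. Its effective ranks are
$$r_k=\frac{\sum_{i>k}\mu_i}{\mu_{k+1}},\qquad R_k=\frac{(\sum_{i>k}\mu_i)^2}{\sum_{i>k}\mu_i^2}.$$

**Definition 1 (Heterogeneity parameters).** *Fix $k\ge0$, and let $\Pi$ project onto the span of $\{e_i:i>k\}$. Let $\mathbb V\ge0$ and $\tau,\bar\tau,r>0$ be such that every client satisfies*
$$\Gamma^{-1}Q-\mathbb VI\preceq Q_m\preceq\Gamma Q+\mathbb VI,\qquad \tau\le\operatorname{tr}(\Pi Q_m)\le\bar\tau,\qquad\|\Pi Q_m\Pi\|\le\tau/r.$$
*We call $r$ the local effective rank. We call the population balanced if $\bar\tau\le\Gamma\tau$. Set*
$$b=\frac{\tau}{n\mu_{k+1}},\qquad L=\bar\tau+N\mathbb V+\min\Big\{k\mathbb V,\ \sup_m\operatorname{tr}Q_m\Big\},\qquad h=\frac L\tau .$$

One may always take $\mathbb V=\sup_m\|Q_m-Q\|$. For shared eigenvectors, this is the largest eigenvalue deviation, as in [1]. If every $Q_m$ is within a factor $\Gamma$ of $Q$, one may take $\mathbb V=0$.

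Averaging over the noise in both halves of the data gives
$$\mathbb E_\epsilon\,\mathcal E(\hat\theta_0)=\xi+\sigma^2\,\mathsf{Var},\qquad \mathsf{Var}=\|W^{1/2}(TX)^\dagger T\|_F^2,$$
where $\xi$ is the excess risk with noiseless labels. Following [1], we call overfitting *benign* if $\mathsf{Var}\to0$ in probability.

The next proposition removes the noise correlations caused by adaptation. Put
$$A_m=(T_mT_m^\top)^{-1/2}T_mX_m.$$
Let $A$ stack the $A_m$, let $Y=A^\top A$, and let $P$ project onto the row space of $A$.

**Proposition 1.** *Under Assumptions 1 and 2, $Q/4\preceq W\preceq4Q$. For every $v$,*
$$\frac{\|T_mX_mv\|^2}{1+\|E_m\|^2}\le\|A_mv\|^2\le\|X_mv\|^2.\tag{3}$$
*If $XX^\top\succeq sI$ with $s>0$, then $AA^\top\succeq sI$ and $\mathsf{Var}=\operatorname{tr}(WY^\dagger)$.*

In [1], $W$ is replaced by $\mathbb E[(I-\alpha Q_m)Q_m(I-\alpha Q_m)]$. That matrix also lies between $Q/4$ and $4Q$, so our bounds hold under either convention.

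### B. Main results

**Theorem 1 (Excess risk on a new client).** *Suppose Assumptions 1 and 2 hold. Let $0<\delta\le1/2$ and $\ell=\log(n/\delta)$. For a large constant $C_0$, assume $b\ge C_0$, $k+\log(1/\delta)\le n/C_0$, and*
$$r\ge C_0\Big(N\min\Big\{M,\ 1+\frac{\log(M/\delta)}{\log b}\Big\}+\ell^3\Big).\tag{4}$$
*There is an event $\Omega$ with $\mathbb P(\Omega)\ge1-\delta$, determined by the sampled input laws and inputs, such that the following hold.*

*(i) Upper bound:*
$$\mathbb E[\mathbf 1_\Omega\mathsf{Var}]\le\frac Cn\sum_i\min\Big\{h,\Big(\frac{n\mu_i}{\tau}\Big)^2\Big\}.$$
*In particular, for a balanced population,*
$$\mathbb E[\mathbf 1_\Omega\mathsf{Var}]\le C\Big(\frac kn+\frac n{R_k}+\frac{\mathbb V}{\tau}\Big(\frac kM+\frac{k^2}n\Big)\Big).\tag{5}$$

*(ii) Lower bound: let $D=\frac1n\sum_i\min\{1,(n\mu_i/L)^2\}$. Every event $\Omega'$ with $\mathbb P(\Omega')\ge1-cD$ satisfies $\mathbb E[\mathbf 1_{\Omega'}\mathsf{Var}]\ge cD$. This part does not need (4).*

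*(iii) Noiseless term: suppose also that, given the client's input law, $\theta_m^{\rm gt}$ has mean $\theta_0^*$ and covariance at most $\omega^2I$. Then on $\Omega$, averaging over the $\theta_m^{\rm gt}$,*
$$\mathbb E_\theta\,\xi\le C\|\theta_0^*\|^2\,\frac{\min\{\bar\tau+n\mathbb V,\ L\ell\}}{n}+C\omega^2\,\mathsf{Var}\,\sup_m\big(\operatorname{tr}Q_m+(N+\ell)\|Q_m\|\big).$$

By Markov's inequality, $\mathsf{Var}$ is at most $1/\delta$ times the bound in (i), with probability at least $1-2\delta$.

In (5), $\mathbb V$ does not affect the term $n/R_k$. It multiplies $k/n$ by
$$1+\frac{(N+k)\mathbb V}{\tau}=1+\Big(\frac1M+\frac kn\Big)\frac{\mathbb V}{b\mu_{k+1}}.$$
Unlike $1+\mathbb V$, this factor does not change when the features are rescaled.

**Corollary 1 (Benign overfitting condition).** *Consider balanced populations satisfying the hypotheses of Theorem 1 with $\delta\to0$ and $k=k^*:=\min\{j:r_j\ge\Gamma C_0n\}$. Suppose $h$ is bounded, as it is when $\mathbb V=O(\tau/(N+k^*))$. Then overfitting is benign if and only if $k^*/n\to0$ and $n/R_{k^*}\to0$.*

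The next theorem shows that (5) and the main term of (4) cannot be improved.

**Theorem 2 (Optimality).** *The following hold with $\alpha=0$, $\Gamma=1$, $\tau=\bar\tau=1$, and Gaussian features with diagonal covariances.*

*(a) Let $1\le k\le n/C$ and $R\ge Cn$ be integers, and let $\mathbb V\ge0$. There is a population with heterogeneity at most $\mathbb V$ and $r=r_k=R_k=R$ such that, with probability at least $1/2$,*
$$\mathsf{Var}\ge c\Big(\frac kn+\frac nR+\mathbb V\Big(\frac kM+\frac{k^2}n\Big)\Big).$$

*(b) Let $b\ge3$, let $q\le1+\log M/(10\log b)$ be a positive integer, and suppose $bM/q$ is an integer. There is a population with $k=0$, $r_0=R_0=bn$, $r=qN$ and $h\le2$ such that*
$$\mathsf{Var}\ge M^{1/3}\,n/R_0$$
*with probability tending to one as $M\to\infty$.*

In (a), take $\mathbb V=1$, $k=\lceil\sqrt n\rceil$, $R=n^2$ and $\theta_m^{\rm gt}=0$. The eigenvalues are bounded, $\xi=0$, and (1) is $O(\sigma^2n^{-1/2})$. Yet $\mathsf{Var}\ge c$ with probability at least $1/2$. So (1) does not follow from the assumptions listed in [1].

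In (b), all clients have the same spectrum. Taking $b$ of order $\log M$ makes the right side of (5) vanish while the variance diverges.

**Example 1 (Clients with private features).** *Let $N\ge\log^3M$, $k=\lceil\sqrt M\rceil$ and $r=CN$, with $C$ a large integer. Set $Q_m=\mathrm{diag}(u_mu_m^\top,P_m/r)$. Here $u_m$ is uniform on the unit sphere of $\mathbb R^k$, and $P_m$ projects onto a uniformly random $r$-dimensional subspace of $\mathbb R^{n^2}$.*

Here $\tau=\bar\tau=1$, $b=n$ and $h\le N+3$. With $\delta=1/n$, Theorem 1 gives variance $O(M^{-1/2})$ for every small constant step size. No two sampled covariances are comparable. The average weight matrix used in [1] has rank $O(n)$, so the sufficient condition given there fails.

**Remark (The remaining hypotheses).** Unlike [1], we restrict the step size and use the smallest tail energy. Neither restriction can simply be removed.

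- For Gaussian features with $Q_m=I_d$ and $d>2n$, one has $W\succeq(\alpha^2d/N)I$. Thus $\mathsf{Var}\ge(\alpha^2d/N)\,n/\|X\|^2$, which exceeds $n/R_0=n/d$ by a factor of order $\alpha^2\operatorname{tr}(Q_m^2)/N$.
- Let $\alpha=0$, and let the Gaussian covariance be $I_d$ or $sI_d$ with equal probability. Since $\|(X^v)^\dagger\|_F^2\ge\sum_j\|x_j\|^{-2}$, the variance is at least $cn/(sd)$ with constant probability. This diverges as $s\to0$.

### C. Proofs

We use the following published tools. In (T1)–(T3), $U\in\mathbb R^{p\times p'}$ has independent rows $B_jz_j$ with covariances $C_j$, where $z_j$ is as in Assumption 1.

**(T1)** For $B\succeq0$, the Hanson–Wright inequality [12, Thm. 6.2.1] gives $z^\top Bz\le C(\operatorname{tr}B+u\|B\|)$ with probability $1-2e^{-u}$. It also gives $z^\top Bz\ge\operatorname{tr}B/2$ with probability $1-2e^{-c\operatorname{tr}B/\|B\|}$. A net on the sphere of $\mathbb R^p$ then shows that, with probability $1-2e^{-u}$,
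$$\|U\|^2\le C\big(\max_j\operatorname{tr}C_j+(p+u)\max_j\|C_j\|\big).$$

**(T2)** With probability $1-2e^{-u}$,
$$\|U\|^2\le C\Big(\Big\|\sum_jC_j\Big\|+\max_j\operatorname{tr}C_j+\big(\log^3(p+p')+u\big)\max_j\|C_j\|\Big).$$
For Gaussian rows, the bound on $\mathbb E\|U\|$ is [13, Cor. 2.2 and Lemma 2.5]. Talagrand's comparison theorem with tails [12, Thms. 8.5.5 and 8.6.1], applied to $(x,v)\mapsto x^\top Uv$, gives the stated form.

**(T3)** Let $\operatorname{off}$ delete the diagonal, and let $U'$ be an independent copy of $U$. Decoupling [14] gives $\mathbb P(\|\operatorname{off}(UU^\top)\|>t)\le C\,\mathbb P(\|UU'^\top\|>t/C)$.

**(T4)** Let $Z_m$ be independent with $0\preceq Z_m\preceq\beta I$, and let $Z=\sum_mZ_m$. For $\vartheta>0$,
$$\mathbb E\operatorname{tr}e^{\vartheta Z/\beta}\le\operatorname{tr}\exp\big((e^\vartheta-1)\mathbb EZ/\beta\big).$$
If $\mathbb EZ\preceq I$ and $\operatorname{tr}\mathbb EZ\le n$, then $\mathbb P(\|Z-\mathbb EZ\|>1/2)\le Cne^{-c/\beta}$. See [15, Lemmas 3.5.1 and 5.4.1, Thm. 7.7.1].

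*Proof of Proposition 1.* Condition on the client. For unit vectors $a,a'$, we have $a^\top X_m^vX_m^{t\top}a'=\zeta^\top\Lambda_m\zeta'$, where all entries of $\zeta,\zeta'$ are independent, centered and subgaussian. Bernstein's inequality and a net give
$$\mathbb P(\|E_m\|>Cc_0s)\le e^{-sN}\qquad(s\ge1).\tag{6}$$
Now $T_mX_mv=X_m^vv-E_mX_m^tv$. By Hölder's inequality, the second term has $L^4$ norm at most $Cc_0(Nv^\top Q_mv)^{1/2}$. For small $c_0$, still conditionally on the client,
$$\tfrac14Nv^\top Q_mv\le\mathbb E\|T_mX_mv\|^2\le4Nv^\top Q_mv,\qquad\mathbb E\|T_mX_mv\|^4\le C(Nv^\top Q_mv)^2.\tag{7}$$
Averaging over clients proves the bounds on $W$.

The matrix $O=(TT^\top)^{-1/2}T$ has orthonormal rows, $A=OX$, and $T_mT_m^\top=I+E_mE_m^\top$. This gives (3) and $AA^\top\succeq sI$. When $X$ has full row rank, the systems $TX\theta=Ty$ and $A\theta=Oy$ are solvable and equivalent. Hence $(TX)^\dagger T=A^\dagger O$, and $\mathsf{Var}=\operatorname{tr}(WY^\dagger)$. ∎

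The first lemma controls the Gram matrix. Sampled clients may crowd into some tail directions, so we discount these directions before applying concentration.

**Lemma 1 (Gram matrix).** *Under the hypotheses of Theorem 1, the event $\Omega_1=\{XX^\top\succeq\tau I/32\}$ has probability at least $1-\delta/4$.*

*Proof.* Rescale so that $\tau=1$. We choose a small constant $\varepsilon$ first and $C_0$ afterwards. Each failure probability below can be made smaller than any fixed multiple of $\delta$.

*Step 1: little energy lies in crowded directions.* Put
$$\tilde Q_m=\frac{\Pi Q_m\Pi}{\operatorname{tr}(\Pi Q_m)},\qquad S=\sum_m\tilde Q_m,\qquad t=\frac\varepsilon N,\qquad\mu=\frac1{bn}.$$
Then $\|\tilde Q_m\|\le1/r\le t$. The mean $\mathbb E\tilde Q_m$ has trace one and norm at most $\mu$. Let $J_m$ project onto the eigenvectors of $S-\tilde Q_m$ with eigenvalues above $t$. We claim that, with the required probability,
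$$\operatorname{tr}(\tilde Q_mJ_m)\le\tfrac12\quad\text{for all }m.\tag{8}$$

If $r\ge C_0n$, then $S\preceq tI$ and $J_m=0$. Otherwise, apply (T4) with $\beta=1/r$ and $e^\vartheta=\varepsilon b$. Since $\varepsilon bM\mu=t$, convexity of the exponential on $[0,\mu]$ gives
$$\mathbb E\operatorname{tr}(e^{\vartheta rS}-I)\le\mu^{-1}e^{rt}.$$
The expected number of eigenvalues of $S$ above $t$ is therefore at most
$$\frac{\mu^{-1}e^{rt}}{(\varepsilon b)^{rt}-1}\le2\mu^{-1}b^{-rt/2}.$$
This also bounds $\mathbb E\operatorname{tr}J_m$. Since $J_m$ is independent of $\tilde Q_m$, we get $\mathbb E\operatorname{tr}(\tilde Q_mJ_m)\le2b^{-rt/2}$. So (8) fails with probability at most $4Mb^{-\varepsilon r/(2N)}$, which is small enough by (4).

*Step 2: normalization.* Condition on clients satisfying (8), and let $B=(I+S/t)^{-1}$. Since $\tilde Q_m\preceq tI$,
$$B\succeq\tfrac12\big(I+(S-\tilde Q_m)/t\big)^{-1}\succeq\tfrac14(I-J_m).$$
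Thus $\operatorname{tr}(B\tilde Q_m)\ge1/8$. For each of the $2n$ inputs, with $x_j$ belonging to client $m$, set
$$u_j=B^{1/2}\Pi x_j\big/\sqrt{\operatorname{tr}(B\Pi Q_m\Pi)}.$$
Their covariances satisfy
$$\operatorname{tr}C_j=1,\qquad\|C_j\|\le8/r,\qquad\sum_jC_j\preceq16N\,B^{1/2}SB^{1/2}\preceq16\varepsilon I.$$
If $U$ has rows $u_j$, then $\lambda_{\min}(XX^\top)\ge\lambda_{\min}(UU^\top)/8$. By (T1), all diagonal entries of $UU^\top$ are at least $1/2$. It remains to show $\|\operatorname{off}(UU^\top)\|\le1/4$.

*Step 3: the off-diagonal part.* Split $U=U_1+U_2$ along the eigenspaces of $\sum_jC_j$ with eigenvalues above and below $\eta=c\delta/n$. Then $UU^\top=U_1U_1^\top+U_2U_2^\top$. Independence gives $\mathbb E\|\operatorname{off}(U_2U_2^\top)\|_F^2\le2n\eta$, so this part is at most $1/8$ by Markov's inequality.

The rows of $U_1$ lie in a space of dimension at most $2n/\eta$, whose logarithm is $O(\ell)$. Let $U_1'$ be an independent copy. By (T2) and (4), $\|U_1'\|\le C$. For each $j$, $\operatorname{tr}(U_1'C_jU_1'^\top)$ is a nonnegative quadratic form with mean at most $16\varepsilon$ and operator norm at most $64/r^2$. By (T1), all these traces are at most $C(\varepsilon+\ell/r^2)$.

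Given $U_1'$, the rows of $U_1U_1'^\top$ are independent with covariances $U_1'C_jU_1'^\top$. So (T2) yields
$$\|U_1U_1'^\top\|^2\le C(\varepsilon+\ell^3/r).$$
For small $\varepsilon$ and large $C_0$, (T3) now gives $\|\operatorname{off}(U_1U_1^\top)\|\le1/8$. ∎

We next show that the sample observes the directions whose variance is well above $\mathbb V$. The proof uses the small-ball method [16]. Set
$$\lambda=\bar\tau+n\mathbb V,\qquad K=nQ+\lambda I.$$
Definition 1 gives
$$\|K^{-1/2}Q_mK^{-1/2}\|\le\frac\Gamma n,\qquad\operatorname{tr}(K^{-1}Q_m)\le\min\Big\{\frac{\Gamma k}n+\frac{\bar\tau}\lambda,\ \frac{\operatorname{tr}Q_m}\lambda\Big\}.\tag{9}$$

**Lemma 2 (Coarse coverage).** *Under the hypotheses of Theorem 1, with or without (4), the event $\Omega_2=\{Y+\lambda I\succeq c_1K\}$ has probability at least $1-Ce^{-cn}\ge1-\delta/4$.*

*Proof.* Condition on the clients. We intersect three events.

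First, (T1) and (9) give $X^\top X\preceq C_1K$ with probability $1-2e^{-n}$.

Second, let $w\in\operatorname{span}(e_1,\dots,e_k)$ satisfy $w^\top Qw\ge2\Gamma\mathbb V\|w\|^2$. Then $w^\top Q_mw\ge w^\top Qw/(2\Gamma)$ for every client. By the Paley–Zygmund inequality, each input satisfies
$$(x^\top w)^2\ge w^\top Qw/(4\Gamma)\tag{10}$$
with probability at least a constant $p_0$. The sets defined by (10) form a class of VC dimension $O(k+1)$. Apply the VC uniform deviation bound [12, Thm. 8.3.23], whose symmetrization proof needs only independence, and the bounded differences inequality. With probability $1-e^{-cn}$, every such $w$ satisfies (10) on at least $p_0n/2$ validation rows.

Third, call a client regular if $\|E_m\|\le\varepsilon_1$, for a small constant $\varepsilon_1\le1$. By (6), a client is irregular with probability at most $e^{-sN}$, where $s$ is large if $c_0$ is small. Hence fewer than $p_0M/4$ clients are irregular, except with probability $2^Me^{-sp_0n/4}\le e^{-n}$.

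Now take any $v$, and write $a=nv^\top Qv$. If $a\le C_2\lambda\|v\|^2$, the desired inequality holds at $v$. Otherwise, for large $C_2$,
$$v^\top Kv\le2a,\qquad(\Pi v)^\top K(\Pi v)\le2\lambda\|v\|^2\le2a/C_2.$$
Then $w=v-\Pi v$ satisfies $nw^\top Qw\ge a/2$ and is covered by the second event. Keeping only regular clients and using (3),
$$\sqrt2\|Av\|\ge\|X^v_{\rm reg}w\|-\|X\Pi v\|-\varepsilon_1\|Xv\|\ge\Big(\sqrt{\tfrac{p_0}{32\Gamma}}-\sqrt{\tfrac{2C_1}{C_2}}-\varepsilon_1\sqrt{2C_1}\Big)\sqrt a.$$
The bracket is a positive constant when $C_2$ is large and $\varepsilon_1$ is small. ∎

Lemma 2 alone would give the factor $\lambda/\tau$, which contains $n\mathbb V$. The next lemma reduces it to $h$ without a logarithmic loss. It is a matrix form of a trace inequality of Mourtada and Rosasco [17].

**Lemma 3 (Expected inverse).** *Let $H\succ0$ be deterministic, and let $Z_m$ be independent with $0\preceq Z_m\preceq\kappa H$. Then*
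$$\mathbb E\Big(H+\sum_mZ_m\Big)^{-1}\preceq\Big(H+\frac1{1+\kappa}\sum_m\mathbb EZ_m\Big)^{-1}.$$

*Proof.* For a fixed $H'\succeq H$, the matrix $Z=H'^{-1/2}Z_mH'^{-1/2}$ has spectrum in $[0,\kappa]$. Therefore
$$\mathbb E(I+Z)^{-1}\preceq I-\frac{\mathbb EZ}{1+\kappa}\preceq\Big(I+\frac{\mathbb EZ}{1+\kappa}\Big)^{-1}.$$
Condition on the other summands and include them in $H'$. This replaces $Z_m$ by $\mathbb EZ_m/(1+\kappa)$. Repeat for each $m$. ∎

**Lemma 4 (Sharp coverage).** *In the setting of Lemma 2, for every $i$,*
$$\mu_i\,\mathbb E\big[\mathbf 1_{\Omega_2}\,e_i^\top(Y+\tau I)^{-1}e_i\big]\le Ch/n.$$

*Proof.* Define
$$\mathcal G_m=\{\|E_m\|\le1,\ \|X_mK^{-1/2}\|^2\le C_3L/\lambda\},\qquad Y_m'=\mathbf 1_{\mathcal G_m}A_m^\top A_m.$$
We have $N\lambda/n\le\bar\tau+N\mathbb V$ and $k\lambda/n\le\bar\tau+k\mathbb V$. So (T1), (6) and (9) make the probability of $\mathcal G_m^c$, given the client, an arbitrarily small constant when $C_3$ is large and $c_0$ is small. By (7) and Cauchy–Schwarz, $\mathcal G_m^c$ then carries at most half of the conditional mean of $\|T_mX_mv\|^2$. Together with (3), this gives
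$$Y_m'\preceq C_3(L/\lambda)K,\qquad\mathbb EY_m'\succeq NQ/16.\tag{11}$$

Let $Y'=\sum_mY_m'$ and $H=c_1(\tau/\lambda)K$. On $\Omega_2$,
$$Y+\tau I\succeq(\tau/\lambda)(Y+\lambda I)\succeq H.\tag{12}$$
Since also $Y\succeq Y'$, we have $Y+\tau I\succeq(H+Y')/2$ there. By (11), $Y_m'\preceq ChH$. Lemma 3 yields
$$\mathbb E[\mathbf 1_{\Omega_2}(Y+\tau I)^{-1}]\preceq2(H+cnQ/h)^{-1}.$$
The right side is diagonal in the basis $e_i$, and the claim follows. ∎

*Proof of Theorem 1.* Let $\Omega$ be the intersection of $\Omega_1$, $\Omega_2$ and the two events defined in part (iii).

**(i)** On $\Omega_1$, the nonzero eigenvalues of $Y$ are at least $\tau/32$. Hence
$$Y^\dagger\preceq33(Y+\tau I)^{-1},\qquad Y^\dagger\preceq(32/\tau)^2Y.$$
Proposition 1 gives $\mathsf{Var}\le4\sum_i\mu_ie_i^\top Y^\dagger e_i$. By Lemma 4, the $i$-th term has expectation at most $Ch/n$ on $\Omega$. Since $\mathbb EY\preceq2nQ$ by (3), that expectation is also at most $Cn\mu_i^2/\tau^2$.

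For (5), use the first bound for $i\le k$ and the second for $i>k$. Balance gives $h\le\Gamma+(N+k)\mathbb V/\tau$ and $\tau\ge\Gamma^{-1}\sum_{i>k}\mu_i$.

**(ii)** Let $j$ be the number of indices with $n\mu_i\ge C_4L$, for a large constant $C_4$. Let $\Pi_+$ project onto $e_1,\dots,e_j$, and put $\Pi_-=I-\Pi_+$. Since $I-P\preceq\tau(Y+\tau I)^{-1}$, Lemma 4 gives
$$\mathbb E\,e_i^\top(I-P)e_i\le\mathbb P(\Omega_2^c)+\frac{CL}{n\mu_i}\le\frac12\qquad(i\le j).\tag{13}$$

Let $P_-$ project onto the row space of $A\Pi_-$. Set $F_-=nQ\Pi_-/(C_4L)$, so $0\preceq F_-\preceq I$. By (11) and $L\le2\lambda$, we have $\Pi_-Y_m'\Pi_-\preceq C_5LI$. Also,
$$I-P_-\preceq C_5L\,(C_5LI+\Pi_-Y'\Pi_-)^{-1}.$$
Lemma 3 with $\kappa=1$ therefore gives $\mathbb EP_-\succeq cF_-$.

The subspace $\{A^\top a:\Pi_+A^\top a=0\}$ lies in the ranges of both $P$ and $P_-$. Its codimension in the latter is at most $j$. Thus $\operatorname{tr}(PF_-)\ge\operatorname{tr}(P_-F_-)-j$. With $F=4\Pi_++F_-$, (13) yields
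$$\mathbb E\operatorname{tr}(PF)\ge j+c\operatorname{tr}F_-^2\ge c_2\operatorname{tr}F^2,\qquad\operatorname{tr}F^2\ge nD/C_4^2.$$
Since $0\le\operatorname{tr}(PF)\le4n$, restricting to $\Omega'$ retains at least $\frac12c_2\operatorname{tr}F^2$ of this expectation.

Finally, $P=(TX)^\dagger TX$, and $F$ commutes with $Q$ and vanishes on its kernel. Taking inverses on the range of $Q$,
$$\operatorname{tr}(PF)=\operatorname{tr}\big(Q^{1/2}(TX)^\dagger T\cdot XQ^{-1/2}F\big)\le2\sqrt{\mathsf{Var}}\;\|XQ^{-1/2}F\|_F.$$
The last norm has second moment $2n\operatorname{tr}F^2$. Cauchy–Schwarz gives $\mathbb E[\mathbf 1_{\Omega'}\mathsf{Var}]\ge c\operatorname{tr}F^2/n\ge cD$.

**(iii)** Let $v=(I-P)\theta_0^*$. Given the input laws and inputs, the vectors $\theta_m^{\rm gt}-\theta_0^*$ are independent and centered. So on $\Omega_1$,
$$\mathbb E_\theta\,\xi\le4v^\top Qv+\omega^2\max_m\|X_m\|^2\,\mathsf{Var}.$$
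By (T1), the maximum has the claimed bound on an event of probability $1-\delta/4$. Since $Yv=0$, Lemma 2 gives $nv^\top Qv\le C\lambda\|v\|^2$.

For the other bound, let $J=C_6h\ell H+\mathbb EY'$. The matrices $J^{-1/2}Y_m'J^{-1/2}$ have rank at most $N$ and norm at most $C/(C_6\ell)$. Their means sum to at most $I$. For large $C_6$, (T4) gives an event of probability $1-\delta/4$ on which
$$C_6h\ell H+Y'\succeq J/2\succeq nQ/32.$$
Now $Y'v=0$, and $v^\top Hv\le\tau\|v\|^2$ by (12). Hence $nv^\top Qv\le CL\ell\|v\|^2$. To finish, use $\|v\|\le\|\theta_0^*\|$. ∎

*Proof of Corollary 1.* For bounded $h$, part (i) gives $\mathbb E[\mathbf 1_\Omega\mathsf{Var}]=O(k^*/n+n/R_{k^*})$. This proves sufficiency.

For necessity, minimality of $k^*$ gives $n\mu_i\ge\tau/(\Gamma C_0)$ for $i\le k^*$. Also $\tau\le\sum_{i>k^*}\mu_i$. Therefore $D\ge ch^{-2}(k^*/n+n/R_{k^*})$. Applying (ii) to $\Omega'=\{\mathsf{Var}<cD\}$ shows that $\mathbb P(\mathsf{Var}\ge cD)\ge cD$. So benign overfitting forces $D\to0$. ∎

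*Proof of Theorem 2.* Since $\alpha=0$, we have $\mathsf{Var}=\|Q^{1/2}(X^v)^\dagger\|_F^2$.

**(a)** Let $\beta_m$ be Bernoulli with mean $\pi=(N+k)/(20n)$, and set
$$Q_m=\mathrm{diag}\big((n^{-1}+\mathbb V\beta_m)I_k,\ I_R/R\big).$$
Call a row rare if its client has $\beta_m=1$. With probability at least $4/5$, at most $k/2$ validation rows are rare. For $k\ge N$, this is Markov's inequality. For $k<N$, a rare client appears with probability at most $M\pi\le1/10$.

Write $X^v=[X_+,X_-]$, with $X_+$ holding the first $k$ columns. Put $G_-=X_-X_-^\top$ and $G=X^vX^{v\top}$. By the standard singular value bounds for Gaussian matrices, two further properties hold with probability $1-4e^{-cn}$. The spectrum of $G_-$ lies in $[1/2,2]$. So does the spectrum of the contribution of the non-rare rows to $X_+^\top X_+$.

The rare rows add a matrix of rank at most $k/2$. Hence $Z=X_+^\top G_-^{-1}X_+$ has at least $k/2$ eigenvalues in $[1/4,4]$. The two blocks of $(X^v)^\dagger$ satisfy
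$$\|X_+^\top G^{-1}\|_F^2=\|(I+Z)^{-1}X_+^\top G_-^{-1}\|_F^2\ge\tfrac12\operatorname{tr}\big(Z(I+Z)^{-2}\big)\ge ck,$$
$$\|X_-^\top G^{-1}\|_F^2\ge\tfrac12\operatorname{tr}G^{-2}\ge(n-k)/8.$$
The corresponding eigenvalues of $Q$ are $n^{-1}+\pi\mathbb V$ and $1/R$. Multiplying and adding proves (a).

**(b)** Divide $bn$ coordinates into $B=bM/q$ blocks of size $qN$. Each client chooses a block uniformly, and has covariance $I/(qN)$ on it and zero elsewhere. Then $Q=I/(bn)$ and $\mathbb V\le1/(qN)$, so the parameters are as stated.

Let $\nu$ count the blocks chosen by exactly $q$ clients. For large $M$,
$$\mathbb E\nu=B\binom MqB^{-q}\Big(1-\frac1B\Big)^{M-q}\ge\frac Mq\,b^{1-q}e^{-2q/b}\ge\frac{M^{4/5}}{eq}.$$
Changing one client changes $\nu$ by at most two, so its variance is at most $2M$ by the Efron–Stein inequality. Thus $\nu\ge M^{3/4}$ with probability tending to one.

On each such block, the validation design is a square standard Gaussian matrix divided by $\sqrt{qN}$. The squared Frobenius norm of its inverse is at least $qN/g^2$. Here $g$ is the distance from the first Gaussian row to the span of the others, and is distributed as $|\mathcal N(0,1)|$. Given the choices of blocks, these distances are independent. With probability tending to one, one of them is at most $M^{-2/3}$. The design is block diagonal, so
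$$\mathsf{Var}\ge\frac{qNM^{4/3}}{bn}\ge\frac{M^{1/3}}b.\qquad∎$$

## IV. Conclusions

For balanced client populations, we determined the worst-case variance of the minimum norm MAML model on a new client, up to constants. Heterogeneity acts in two ways. In the leading directions it adds a term linear in $\mathbb V$, because the sample may miss directions that matter to the population. In the tail, crowding of clients into the same directions is harmless above a threshold on the local effective rank, and can make the variance diverge below it.

Two gaps remain. We do not claim that the $\log^3(n/\delta)$ term in (4) is optimal. We also require a small constant in the step size condition, so step sizes near $1/\|Q_m\|$ are not covered.

## References

[1] L. Chen and T. Chen, "Understanding benign overfitting in personalized federated learning."

[2] L. Chen, S. Lu, and T. Chen, "Understanding benign overfitting in gradient-based meta learning," in *Proc. NeurIPS*, 2022.

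[3] A. Fallah, A. Mokhtari, and A. Ozdaglar, "Personalized federated learning with theoretical guarantees: A model-agnostic meta-learning approach," in *Proc. NeurIPS*, 2020.

[4] P. Ju, Y. Liang, and N. B. Shroff, "Theoretical characterization of the generalization performance of overfitted meta-learning," arXiv:2304.04312, 2023.

[5] Y. Huang, Y. Liang, and L. Huang, "Provable generalization of overparameterized meta-learning trained with SGD," arXiv:2206.09136, 2022.

[6] P. L. Bartlett, P. M. Long, G. Lugosi, and A. Tsigler, "Benign overfitting in linear regression," *Proc. Natl. Acad. Sci.*, vol. 117, 2020.

[7] A. Tsigler and P. L. Bartlett, "Benign overfitting in ridge regression," *J. Mach. Learn. Res.*, vol. 24, 2023.

[8] Y. Song, K. Gu, N. Dörnemann, S. Bhattacharya, and P. Sur, "Quantifying the effect of distribution shift on minimum norm interpolation," arXiv:2406.13944, version of December 2026.

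[9] K. H. Huang, H. Ye, S. Laha, and M. Austern, "The zero pattern of a design matrix drives multiple descent in over-parameterized regression," arXiv:2607.24041, 2026.

[10] D. Wu, L. Chen, T. Misiakiewicz, and M. Mondelli, "When do data mixtures improve scaling laws? Insights from high-dimensional regression," arXiv:2609.38011, 2026.

[11] N. Mallinar, A. Zane, S. Frei, and B. Yu, "Minimum-norm interpolation under covariate shift," arXiv:2404.00522, 2024.

[12] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[13] A. S. Bandeira, M. T. Boedihardjo, and R. van Handel, "Matrix concentration inequalities and free probability," *Invent. Math.*, vol. 234, 2023.

[14] V. H. de la Peña and S. J. Montgomery-Smith, "Decoupling inequalities for the tail probabilities of multivariate U-statistics," *Ann. Probab.*, vol. 23, 1995.

[15] J. A. Tropp, "An introduction to matrix concentration inequalities," *Found. Trends Mach. Learn.*, vol. 8, 2015.

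[16] V. Koltchinskii and S. Mendelson, "Bounding the smallest singular value of a random matrix without concentration," *Int. Math. Res. Not.*, 2015.

[17] J. Mourtada and L. Rosasco, "An elementary analysis of ridge regression with random design," arXiv:2203.08564, 2022.
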